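# Approximation Schemes for Clustering from Random Pairwise Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Must-link and cannot-link constraints are known to overcome the hardness of approximating $k$-means when the algorithm selects the pairs. We show that uniformly random pairs do so as well, provided that no cluster is tiny. Let the constraints come from an arbitrary partition of $n$ points into $k$ clusters, each with at least $n/l$ points. For $k$-median and $k$-means in any metric space with $N$ candidate centers, $\mathrm{poly}(l,1/\epsilon)\log N$ random constraints and fully polynomial time suffice to find $k$ centers whose cost is at most $1+\epsilon$ times that of the partition. For Euclidean $k$-means, $\mathrm{poly}(l,1/\epsilon)$ constraints suffice, regardless of $n$ and the dimension, and the time is polynomial for each fixed $\epsilon$. No margin is assumed, and the answers may be flipped at any fixed rate below $1/2$. If the answers are noise-free and the partition assigns each point to the nearest of $k$ candidates, a second polynomial-time algorithm recovers the partition itself, up to an $\epsilon$ fraction of the points.

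## 1 Introduction

In semi-supervised clustering, a user states for some pairs of points whether they belong together (*must-link*) or apart (*cannot-link*) [16]. Basu, Banerjee and Mooney [5] argued that these pairs should be selected actively. Their algorithm grows one must-linked neighborhood in each cluster and uses the neighborhood means as initial centroids. They explained the weakness of random pairs by two observations:

- A small random sample of pairs seldom produces even a three-point neighborhood.
- A choice of $k$ two-point neighborhoods is exponentially unlikely to represent all $k$ clusters.

They asked for stronger guarantees on the advantage of selected constraints over random ones.

Later work showed that selected constraints change the complexity of clustering. Euclidean $k$-means is NP-hard to approximate within some constant factor [3], but $\mathrm{poly}(k/\epsilon)$ selected constraints from an optimal clustering yield a $(1+\epsilon)$-approximation in polynomial time [1]. These algorithms also work by building large neighborhoods.

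Random constraints cannot be used in that way. A sample of $o(\sqrt n)$ pairs is almost surely disjoint, and disjoint pairs need not determine the centroids at all (Section 2). We prove that they nevertheless determine, in polynomial time, a set of $k$ centers that is nearly as good. Our results are:

1. For any loss with values in $[0,1]$, any $N$ candidate centers and any partition, $\mathrm{poly}(k/\epsilon)\log N$ random constraints suffice to match the average loss of the partition within $\epsilon$ (Theorem 1).
2. If every cluster has at least a $1/l$ fraction of the points, the guarantee becomes multiplicative. The resulting scheme is fully polynomial for metric $k$-median and $k$-means (Theorem 2), and polynomial for fixed $\epsilon$ for Euclidean $k$-means (Theorem 3).
3. A partition induced by $k$ of the candidates can be recovered to accuracy $1-\epsilon$ from noise-free random constraints in polynomial time, without a margin (Theorem 4).

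The size assumption does not make the problems easy, since replicating the points of a hard instance gives a hard instance with $l\le n^{\eta}$ for any fixed $\eta>0$. It also cannot be dropped (Appendix A.2). For polynomial-time approximation, then, selection is indispensable only when some clusters are very small.

The main idea is that the statistics of random pairs have rank at most $k$. They therefore impose only $k$ independent linear conditions on a weighting of the candidates, and a feasible system of $k$ equations has a nonnegative solution with at most $k$ nonzero entries.

Section 2 defines the model and Section 3 gives the main algorithm. Section 4 derives the approximation schemes, and Section 5 treats recovery of the partition.

## 2 Clustering with Random Constraints

Let $\mathcal X$ be a set of $n$ points, whose locations may coincide. It has an unknown *reference partition* $\{\mathcal X_h\}_{h=1}^k$, and $1_h$ is the indicator of $\mathcal X_h$. We write $\mathbf E f$ for the average of $f$ over $\mathcal X$.

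A *random constraint* is a triple $(x,x',s)$. The points $x,x'$ are independent and uniform in $\mathcal X$, and the answer $s\in\{0,1\}$ satisfies
$$\Pr(s=1\mid x,x')=M_{hj}\qquad\text{for }x\in\mathcal X_h,\ x'\in\mathcal X_j .$$
Different triples are independent. The symmetric matrix $M$ is unknown, but we know a rational lower bound $\lambda>0$ on its eigenvalues.

Noise-free constraints have $M=I$ and $\lambda=1$, with $s=1$ meaning must-link. Flipping each answer with probability $\nu<1/2$ gives $\lambda=1-2\nu$. If the user answers "don't know" with probability $\nu$ and we record this as $0$, then $\lambda=1-\nu$.

Let $F$ be a set of $N\geq 2$ candidate centers. Each $c\in F$ has a known loss $\ell_c:\mathcal X\to[0,1]$. For $S\subseteq F$ put $\ell_S=\min_{c\in S}\ell_c$, with $\ell_\emptyset=1$. The costs of $S$ and of the reference partition are
$$\mathcal J(S)=\mathbf E\,\ell_S,\qquad \mathcal J^*=\sum_{h=1}^k\min_{c\in F}\mathbf E[1_h\ell_c].\tag{2.1}$$
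If the reference partition is optimal, $\mathcal J^*$ is the optimum of $\mathcal J$ over sets of $k$ centers. We do not require it to be optimal. Inputs are rational, and polynomial running times include a dependence on their length.

For functions $f,g$ on $\mathcal X$, define
$$Af=(\mathbf E[1_hf])_{h=1}^k\in\mathbb R^k,\qquad K(f,g)=(Af)^{\top}M\,(Ag).\tag{2.2}$$
Then $K(f,g)$ is the expectation of $s f(x)g(x')$ over a random constraint. Given $Q$ constraints, we estimate it by
$$\widehat K(f,g)=\frac1Q\sum_{q=1}^Q s_q\,f(x_q)\,g(x'_q).$$
We use two properties of $K$: it has rank at most $k$, and $K(f,f)\ge\lambda\|Af\|^2$.

The form $K$ does not identify the centroids. Place half the points at $0$ and half at $1$. Divide those at $0$ among three clusters in the ratio $4:1:1$, and those at $1$ in the ratio $0:3:3$. The centroids are $0,\frac34,\frac34$. Exchanging the two ratios gives centroids $1,\frac14,\frac14$. In both cases a pair is must-linked with probability $\frac12$ if its locations agree and $\frac16$ if they differ.

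## 3 Clustering Algorithm

**THEOREM 1.** *Let $\epsilon,\delta\in(0,1)$ and*
$$Q\ \ge\ \frac{800\,k^6}{\lambda^2\epsilon^4}\Big(2k\ln(N+1)+\ln\frac2\delta\Big).$$
*Given $Q$ random constraints from any reference partition, `PairCenters` runs in time $\mathrm{poly}(n,N,Q)$ and returns $S\subseteq F$ with $|S|\le k$. With probability at least $1-\delta$,*
$$\mathcal J(S)\le\mathcal J^*+\epsilon .$$

Let $\mathcal U$ be the convex hull of the zero function and the functions $\ell_S$ with $|S|\le k$. Let $\mathcal G=\{u-u':u,u'\in\mathcal U\}$. Functions in $\mathcal G$ take values in $[-1,1]$.

A *proposal* consists of:

- a probability distribution on sets $S$ of size at most $k$, whose expected loss function we call $u$;
- for each $c\in F$, a function $u_c\in\mathcal U$ with $u_c\le\ell_c$ pointwise.

We seek a proposal with $A(u-u_c)\approx0$ for every $c$. On each reference cluster, the random set $S$ is then nearly as good as every single candidate, including the best candidate for that cluster.

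The map $A$ is unknown. We first show that the same goal can be reached for any known linear map into $\mathbb R^m$ with $m\le k$. We then use the constraints to build a map that can stand in for $A$.

**LEMMA 1.** *Given vectors $a_c\in\mathbb Z^m$ for $c\in F$, one can compute in polynomial time a probability vector $(\alpha_i)$ of length at most $N+1$ and nonnegative vectors $y^i\in\mathbb Q^F$, each with at most $m$ nonzero entries, such that*
$$\sum_c y^i_c\,a_c=\sum_c a_c\ \ \text{for all }i,\qquad\quad \sum_i\alpha_i\,y^i_c\le1\ \ \text{for all }c.$$

*Proof.* This is a form of Carathéodory's theorem. Put $b=\sum_ca_c$. We maintain a vector $r\ge0$ and a number $\beta\ge0$ with $\sum_cr_ca_c=\beta b$, starting from $r=(1,\dots,1)$ and $\beta=1$.

While $\beta>0$, the vector $r/\beta$ solves the system $\sum_cy_ca_c=b$, $y\ge0$. Compute a basic solution $y$ whose support lies in that of $r$. It has at most $m$ nonzero entries. Let $\alpha$ be the minimum of $\beta$ and the ratios $r_c/y_c$ over $y_c>0$. Record $(\alpha,y)$, and replace $(r,\beta)$ by $(r-\alpha y,\beta-\alpha)$.

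Each step either shrinks the support of $r$ or makes $\beta=0$, so there are at most $N+1$ steps. The required inequality holds because $r$ stays nonnegative. The $y^i$ are basic solutions of an integer system, and the $\alpha_i$ solve a triangular system with coefficients among $1$ and the $y_c^i$. Hence all numbers have polynomial length. ∎

> **Algorithm:** `Balance`
> **Input:** Functions $f_1,\dots,f_m\in\mathcal G$ with $m\le k$, tolerance $\zeta$.
> **Output:** A proposal $(u,(u_c))$.
> **Method:**
> 1. Let $\Lambda f=(\widehat K(f_j,f))_{j=1}^m$ and $T=\lceil 2kN/\zeta^2\rceil$. Set $v_c=0\in\mathbb R^m$ for all $c$.
> 2. For $t=1,\dots,T$:
>    - 2a. Round each $v_c$ to a nearest integer vector $a_c$ and apply Lemma 1. Let $S_i$ be the support of $y^i$.
>    - 2b. Set $u^t=\sum_i\alpha_i\ell_{S_i}$ and $u_c^t=\sum_i\alpha_iy_c^i\,\ell_{S_i}$.
>    - 2c. Set $v_c\leftarrow v_c+\Lambda(u^t-u^t_c)$ for all $c$.
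> 3. Return the averages over $t$ of the distributions, of $u^t$ and of $u_c^t$.

Figure 1: Algorithm `Balance`

**LEMMA 2.** *`Balance` returns a proposal with $|\widehat K(f_j,u-u_c)|\le\zeta$ for all $j\le m$ and $c\in F$.*

*Proof.* If $y_c^i>0$ then $c\in S_i$, so $\ell_{S_i}\le\ell_c$. Since $\sum_i\alpha_iy_c^i\le1$, we have $u_c^t\in\mathcal U$ and $u^t_c\le\ell_c$. Both properties are preserved by averaging.

Fix a round and write $g_c=\Lambda(u^t-u_c^t)$. Its coordinates lie in $[-1,1]$. By Lemma 1,
$$\sum_c\langle a_c,g_c\rangle=\sum_i\alpha_i\Big\langle\sum_ca_c-\sum_cy_c^ia_c,\ \Lambda\ell_{S_i}\Big\rangle=0 .$$
The coordinates of $v_c-a_c$ lie in $[-\frac12,\frac12]$, so $2\sum_c\langle v_c,g_c\rangle\le mN$. Also $\sum_c\|g_c\|^2\le mN$. Thus $\sum_c\|v_c\|^2$ grows by at most $2kN$ per round. At the end,
$$\|\Lambda(u-u_c)\|=\|v_c\|/T\le\sqrt{2kN/T}\le\zeta.\qquad∎$$

> **Algorithm:** `PairCenters`
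> **Input:** Losses $\ell_c$, $Q$ random constraints, parameters $k,\lambda,\epsilon$.
> **Output:** At most $k$ centers.
> **Method:**
> 1. Set $\theta=\lambda\epsilon^2/k^2$ and $\zeta=\theta/(10k)$.
> 2. For $m=0,1,\dots,k$:
>    - 2a. Run `Balance` on $f_1,\dots,f_m$ to get $(u,(u_c))$.
>    - 2b. If $\widehat K(u-u_c,u-u_c)\le\theta/2$ for all $c$, go to Step 3.
>    - 2c. Otherwise set $f_{m+1}=u-u_c$ for some $c$ that fails this test.
> 3. Return the set of least cost $\mathcal J$ in the support of the last proposal.

Figure 2: Algorithm `PairCenters`

The functions $f_j$ depend on the constraints, so we need an estimate that is uniform over $\mathcal G$.

**LEMMA 3.** *With $Q$ as in Theorem 1, with probability at least $1-\delta$ we have $|\widehat K(f,g)-K(f,g)|\le\zeta$ for all $f,g\in\mathcal G$.*

*Proof.* There are at most $(N+1)^{2k}$ pairs $(S,S')$ of sets of size at most $k$. For each pair, Hoeffding's inequality shows that the error at $(\ell_S,\ell_{S'})$ exceeds $\zeta/4$ with probability at most $2e^{-Q\zeta^2/8}$. Since $8/\zeta^2=800k^6/(\lambda^2\epsilon^4)$, these probabilities sum to at most $\delta$. Every member of $\mathcal G$ is a combination of the $\ell_S$ whose coefficients have absolute sum at most $2$. The claim follows by bilinearity. ∎

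*Proof of Theorem 1.* Assume the event of Lemma 3. Suppose the test in Step 2b fails $k+1$ times. By that test and Lemma 2, the functions $f_1,\dots,f_{k+1}$ satisfy
$$K(f_i,f_i)\ge\frac\theta2-\zeta\ge\frac{2\theta}5,\qquad |K(f_i,f_j)|\le2\zeta=\frac{\theta}{5k}\quad(i\ne j).$$
The matrix $(K(f_i,f_j))$ is then strictly diagonally dominant, so it has rank $k+1$. This contradicts (2.2).

The last proposal therefore passes the test. For every $c$,
$$\lambda\|A(u-u_c)\|^2\le K(u-u_c,u-u_c)\le\theta/2+\zeta\le\theta .$$
Hence, for every cluster $h$ and every candidate $c$,
$$\mathbf E[1_hu]\ \le\ \mathbf E[1_hu_c]+\epsilon/k\ \le\ \mathbf E[1_h\ell_c]+\epsilon/k .\tag{3.3}$$
Choose the best $c$ for each $h$ and sum to obtain $\mathbf Eu\le\mathcal J^*+\epsilon$. Since $\mathbf Eu$ is the expected cost of a set drawn from the proposal, the returned set costs no more.

There are at most $(k+1)T$ calls to Lemma 1. Each has integer inputs of magnitude at most $T$, so the lengths of the numbers do not compound from round to round. Functions are stored as tables of $n$ values, and the total time is polynomial. ∎

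Taking $\ell_c$ to be the indicator of the complement of a set shows that Theorem 1 also covers maximum $k$-coverage.

## 4 Approximation Schemes

In this section $0<\epsilon\le1/2$, and every reference cluster has at least $n/l$ points for a known integer $l$. In particular $k\le l$.

### 4.1 General metrics

Let $\mathcal X$ and $F$ lie in a space with metric $\mathrm d$. Let $z=1$ for $k$-median and $z=2$ for $k$-means. The cost of the reference partition is $R^z$, where
$$R^z=\sum_h\min_{c\in F}\mathbf E[1_h\,\mathrm d(\cdot,c)^z].$$

**THEOREM 2.** *Suppose every reference cluster has at least $n/l$ points. From*
$$Q=O\big(k^6l^4\lambda^{-2}\epsilon^{-12}\,(k\log N+\log(1/\delta))\big)$$
*random constraints, one can find in time $\mathrm{poly}(n,N,Q)$ a set $S\subseteq F$ of at most $k$ centers such that $\mathbf E\,\mathrm d(\cdot,S)^z\le(1+\epsilon)R^z$ with probability at least $1-\delta$.*

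*Proof.* If $R=0$, the data occupy at most $k$ locations, all in $F$. We check for this first. Otherwise let $c_h$ be a best candidate for $\mathcal X_h$, and let $D(x)=\mathrm d(x,c_h)$ for $x\in\mathcal X_h$, so that $\mathbf ED^z=R^z$.

Put $\eta=\epsilon/4$ and $r=(4l)^{1/z}R$. Assume for now that we know some $L\in[4r/\eta,\,8r/\eta]$. Apply Theorem 1 to the losses $\ell_c=\min(\mathrm d(\cdot,c)/L,1)^z$ with accuracy $\eta^3/(256l)$, which is at most $\eta R^z/L^z$. Writing $D_S=\mathrm d(\cdot,S)$, we obtain
$$\mathbf E\min(D_S,L)^z\ \le\ \mathbf E\min(D,L)^z+\eta R^z\ \le\ 2R^z.\tag{4.4}$$

By Markov's inequality, $D>r$ on at most a $1/(4l)$ fraction of the points, and $D_S>r$ on at most a $2/(4l)$ fraction. Every cluster therefore contains a point at which both are at most $r$. This gives $\mathrm d(c_h,S)\le2r$ for every $h$, so $D_S\le D+2r$ everywhere.

Wherever $D_S>L$, we have $D\ge L-2r\ge2r/\eta$. There $D_S\le(1+\eta)D$, and so $D_S^z\le(1+3\eta)D^z$. It follows that at every point
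$$D_S^z-\min(D_S,L)^z\ \le\ D^z-\min(D,L)^z+3\eta D^z .$$
Averaging and adding (4.4) gives $\mathbf ED_S^z\le(1+4\eta)R^z$.

It remains to find $L$. The number $b=\max_xD(x)$ is one of the $nN$ distances between points and candidates, and $b/n\le R\le b$. So a list of $O(nN\log 2n)$ powers of two contains a valid $L$. We try each with the same constraints and keep the set of least cost. ∎

The number of constraints does not depend on the diameter of the data or on any notion of dimension.

### 4.2 Euclidean $k$-means

Now $\mathcal X\subset\mathbb R^d$, and centers may be placed anywhere. Let $\boldsymbol\mu_h$ be the centroid of $\mathcal X_h$, and let $W=\sum_h\sum_{x\in\mathcal X_h}\|x-\boldsymbol\mu_h\|^2$.

**THEOREM 3.** *Suppose every reference cluster has at least $n/l$ points. From $O(k^7l^4\lambda^{-2}\epsilon^{-13}\log(l/\epsilon))$ random constraints, one can find in time $\mathrm{poly}(n,d,1/\lambda)\cdot(l/\epsilon)^{O(1/\epsilon)}$ a set $S$ of at most $k$ centers such that, with probability at least $0.9$,*
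$$\sum_{x\in\mathcal X}\min_{c\in S}\|x-c\|^2\le(1+\epsilon)W .$$

*Proof.* We construct candidates by the sampling argument of Inaba, Katoh and Imai [14]. Let $m=\lceil90/\epsilon\rceil$. Draw $30klm$ points independently and uniformly, and let $F$ list the means of all $m$-element subsets of the draws. Then $N=(l/\epsilon)^{O(1/\epsilon)}$.

For the analysis, continue drawing indefinitely, and let $\hat{\boldsymbol\mu}_h$ be the mean of the first $m$ draws from $\mathcal X_h$. The expected number of draws needed to define all $k$ means is at most $klm$. They therefore all lie in $F$ with probability at least $29/30$.

Using these means as centers adds $\sum_h|\mathcal X_h|\,\|\hat{\boldsymbol\mu}_h-\boldsymbol\mu_h\|^2$ to the cost. This quantity has expectation $W/m$, so it is at most $\epsilon W/3$ with probability at least $29/30$. Apply Theorem 2 with accuracy $\epsilon/3$ and $\delta=1/30$, and note that $(1+\epsilon/3)^2\le1+\epsilon$. ∎

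## 5 Recovery Algorithm

Low cost does not by itself imply agreement with the reference partition. Agreement is also attainable when that partition is induced by candidate centers.

Say that a family $\mathcal H$ of $\{0,1\}$-valued functions *separates* the partition if, for all $h\ne j$, some $w_{hj}\in\mathcal H$ equals $1$ on $\mathcal X_h$ and $0$ on $\mathcal X_j$. We always include the constant $1$ in $\mathcal H$.

Suppose each point is assigned to the nearest of $k$ unknown members of $F$, with ties broken by a fixed order on $F$. The functions "$x$ prefers $c$ to $c'$" then give a separating family with $|\mathcal H|\le N^2$.

**THEOREM 4.** *Let a known family $\mathcal H$ separate the reference partition, and let $\epsilon\in(0,1)$. From $\mathrm{poly}(k/\epsilon)\log(2|\mathcal H|)$ noise-free random constraints, one can compute in time $\mathrm{poly}(n,|\mathcal H|,k/\epsilon)$ a partition into at most $k$ clusters. With probability at least $0.9$, it agrees with the reference partition, up to renaming, on all but $\epsilon n$ points.*

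No assumption on cluster sizes is needed here. Let $s(x,x')=\sum_h1_h(x)1_h(x')$. The algorithm fits a symmetric function $\kappa:\mathcal X^2\to[0,1]$ to $s$.

A random *landmark* $p$ is a uniform point of $\mathcal X$ with probability $1/2$, and a special symbol $*$ otherwise. Write $\kappa_p=\kappa(\cdot,p)$ and $\kappa_*=1$.

> **Algorithm:** `Recover`
> **Input:** Family $\mathcal H$, random constraints, tolerance $\tau$.
> **Output:** A function $\kappa$. A pair is predicted must-linked if $\kappa\ge1/2$.
> **Method:**
> 1. Set $\kappa=0$.
> 2. Draw $\lceil\tau^{-2}\ln(200|\mathcal H|^2/\tau^2)\rceil$ pairs $(p,p')$ of independent landmarks.
> 3. Form the tests $\phi=\kappa$ and, for all drawn pairs and all $w,w'\in\mathcal H$, the symmetrization of $\phi(x,x')=w(x)\kappa_p(x)\,w'(x')\kappa_{p'}(x')$.
> 4. From fresh constraints, estimate the mean of $(s-\kappa)\phi$ within $\tau/2$ for every test.
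> 5. If no estimate has magnitude at least $3\tau/2$, return $\kappa$. Otherwise take a test whose estimate does, add $\pm\tau\phi$ to $\kappa$ with the sign of that estimate, clip to $[0,1]$, and go to Step 2.

Figure 3: Algorithm `Recover`

Appendix A.1 analyzes `Recover` and converts its predictions into a partition.

## 6 Related Work

Constrained $k$-means was introduced by Wagstaff et al. [16]. Basu et al. [5] added violation costs and active selection, and their analysis uses the same lower bound $1/l$ on cluster mass. Our guarantees concern the distance part of their objective, with the constraints serving as information about the partition.

Ashtiani, Kushagra and Ben-David [2] showed that selected queries make an NP-hard clustering problem tractable under a margin condition. The closest results to ours are the following, all of which choose their pairs:

- Ailon et al. [1] obtain a fully polynomial $(1+\epsilon)$-approximation for Euclidean $k$-means, with no assumption on cluster sizes.
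- Chien, Pan and Milenkovic [8] reduce the number of queries when no cluster is small.
- Gamlath, Huang and Svensson [11] obtain low cost and high accuracy together, in Euclidean and finite metric spaces.

Ergun et al. [10] use noisy pointwise labels instead. We know of no earlier approximation scheme, for unbounded $k$ and dimension, that uses a sublinear number of uniformly random constraints. Without supervision, metric $k$-median and $k$-means cannot be approximated within constants below $1+2/e$ and $1+8/e$ under Gap-ETH, even in time $f(k)\,\mathrm{poly}(n)$ [9].

A must-linked pair resembles the two conditionally independent views of co-training [7]. In that setting, Balcan and Blum [4] learn a linear separator of two classes in polynomial time. The factorization (2.2) is standard for latent class models; see, for example, [15].

The potential argument in Lemma 2 is that of Blackwell's approachability theorem [6], with Carathéodory's theorem supplying the response in each round. The update in `Recover`, whose tests depend on the current predictor, comes from multicalibration [13] and its low-degree form [12].

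## 7 Conclusions and Future Work

When no cluster is tiny, random pairwise constraints give approximation schemes for $k$-median and $k$-means, even if no point appears in two constraints. Large must-linked neighborhoods are not needed.

The results are theoretical. The exponents are large and have not been optimized, and selection may still save a large polynomial factor in the number of constraints. Two further questions remain open. First, Theorem 3 is not fully polynomial, whereas the active scheme of [1] is. Second, Theorem 4 needs an explicit separating family, so it does not give polynomial time for arbitrary Euclidean Voronoi partitions.

## A Appendix

### A.1 Analysis of `Recover`

We prove Theorem 4. Set
$$B=\lceil20k/\epsilon\rceil,\qquad \xi=\frac{\epsilon}{100B^2},\qquad \rho=\Big(\frac{\xi}{12k^2}\Big)^8,\qquad \tau=\frac{\rho^3}{24}.$$
Use the inner product $\langle f,g\rangle=\mathbf E[fg]$ and its norm. For functions of two points, $\mathbf E$ averages over independent uniform $x,x'$. Let $\Delta(f,g)=\mathbf E[(s-\kappa)(x,x')f(x)g(x')]$.

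**Termination.** Suppose all estimates are accurate. A test chosen in Step 5 has $|\phi|\le1$ and correlation at least $\tau$ in magnitude with $s-\kappa$. The update lowers $\mathbf E(s-\kappa)^2$ by at least $2\tau^2-\tau^2$, and clipping cannot raise it. So there are at most $2/\tau^2$ rounds, and we abort if this number is exceeded. By Hoeffding's inequality, $\mathrm{poly}(1/\tau)\log(2|\mathcal H|)$ constraints make all estimates accurate with probability at least $0.96$.

Fix a round and a pair $w,w'$. If a random pair of landmarks has $|\Delta(w\kappa_p,w'\kappa_{p'})|>2\tau$ with probability above $\tau^2$, then Step 2 draws such a pair except with probability $\tau^2/(200|\mathcal H|^2)$. Drawing one forces an update. By a union bound, with probability at least $0.95$ the returned $\kappa$ satisfies
$$|\mathbf E[(s-\kappa)\kappa]|\le2\tau,\qquad \mathbf E_{p,p'}\,\Delta(w\kappa_p,w'\kappa_{p'})^2\le5\tau^2\quad\text{for all }w,w'.\tag{A.1}$$

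**An approximate projection.** Let $\mathcal K$ be the self-adjoint operator $(\mathcal Kf)(x)=\mathbf E_{x'}[\kappa(x,x')f(x')]$, and let $P=\mathcal K^2(\mathcal K^2+\rho^2I)^{-1}$. By the spectral theorem:

- $0\preceq P\preceq I$;
- $\|\mathcal K(I-P)\|\le\rho/2$;
- $Pf=\mathcal Kf'$ for some $f'$ with $\|f'\|\le\|f\|/(2\rho)$.

Call a function *admissible* if it equals $w$ or $w\cdot Pf$ for some $w\in\mathcal H$ and $\|f\|\le1$. Every admissible function has norm at most $1$. It can also be written as $\mathbf E_p[g(p)\,w\kappa_p]$ with $\mathbf E_p\,g(p)^2\le\rho^{-2}$. In the first case take $g=2$ at $*$ and $0$ elsewhere. In the second take $g=2f'$ on $\mathcal X$ and $0$ at $*$. By (A.1) and Cauchy–Schwarz, any admissible $f,\tilde f$ satisfy
$$|\Delta(f,\tilde f)|\le3\tau/\rho^2=\rho/8.\tag{A.2}$$

For admissible $f$, the function $e=f-Pf$ is a difference of two admissible functions, and $\|e\|\le1$. Therefore
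$$\sum_h\langle1_h,e\rangle^2=\Delta(e,e)+\langle e,\mathcal Ke\rangle\le\rho/2+\rho/2=\rho .$$
Put $q_h=P1_h$. Since $P$ is self-adjoint, this gives
$$|\langle1_h-q_h,f\rangle|\le\sqrt\rho\qquad\text{for all admissible }f.\tag{A.3}$$

**Use of separation.** For $j\ne h$, apply (A.3) to $f=w_{jh}q_h$. This function vanishes on $\mathcal X_h$, so $\|w_{jh}q_h\|^2\le\sqrt\rho$. Since $w_{jh}=1$ on $\mathcal X_j$, we get $|\langle1_j,q_h\rangle|\le\rho^{1/4}$. Using $(I-P)^2\preceq I-P$, and (A.3) with $f=1$,
$$\|1_h-q_h\|^2\le\langle1_h-q_h,1_h\rangle=\langle1_h-q_h,1\rangle+\sum_{j\ne h}\langle q_h,1_j\rangle\le k\rho^{1/4}.$$
Now $|\Delta(f,g)|\le\|f\|\|g\|$, because $|s-\kappa|\le1$. With (A.2), this gives $\Delta(1_h,1_h)\le\rho/8+2\sqrt k\,\rho^{1/8}$. Hence
$$\mathbf E(s-\kappa)^2=\sum_h\Delta(1_h,1_h)-\mathbf E[(s-\kappa)\kappa]\le3k^2\rho^{1/8}=\xi/4 .$$
Thresholding $\kappa$ at $1/2$ therefore errs on at most a $\xi$ fraction of all pairs.

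**Forming the clusters.** Draw $B$ independent uniform points. Keep as *anchors* the first $k$ or fewer that are predicted cannot-linked to all earlier draws. Assign each data point to an anchor predicted must-linked to it, or arbitrarily if there is none.

With probability at least $1-B^2\xi\ge0.99$, all predictions among the draws are correct. Each cluster that was hit then has exactly one anchor. A point is assigned correctly unless its cluster was missed or one of its $B$ predictions against the draws is wrong. Writing $\pi_h=\mathbf E1_h$, the expected fraction of such points is at most
$$\sum_h\pi_h(1-\pi_h)^B+B\xi\le\frac{k}{2.7B}+B\xi\le0.03\,\epsilon .$$
By Markov's inequality, this fraction exceeds $\epsilon$ with probability at most $0.03$. The total failure probability is below $0.1$. ∎

### A.2 Necessity of the size assumption

**PROPOSITION 1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is an $\epsilon_0>0$ with the following property. For any fixed $\eta\in(0,1)$, no polynomial-time algorithm finds a $(1+\epsilon_0)$-approximation for every Euclidean $k$-means instance with probability $0.9$, given at most $n^{1-\eta}$ noise-free random constraints from an optimal partition.*

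*Proof.* Take a hard instance from [3] with $n_0$ points. Add copies of one sufficiently distant point until there are $n=\lceil(100n_0)^{1/\eta}\rceil$ points, and allow one more center. The copies form a cluster of their own in every $(1+\epsilon_0)$-approximate solution, and the remaining centers approximate the original instance within the same factor.

The probability that some constraint touches an original point is at most $2n^{1-\eta}n_0/n\le0.02$. We can therefore simulate the constraints by answering must-link to every pair. This approximates the original instance with probability at least $0.88$, without supervision. ∎
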